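# Credible threats in the stable marriage problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the marriage game, $n$ "boys" choose freely which of $n$ "girls" to propose to. Each girl mechanically keeps her best proposer, and no boy may withdraw. Digulescu showed that binding threats can change the outcome. We ask what threats achieve when nothing binds. That is, we study the pure subgame perfect equilibria, with strict and complete preferences and with boys who care only about their own final partner.

We prove that, however the moves are scheduled, every equilibrium gives every boy at least his worst stable partner. If all uncoupled boys propose simultaneously, this floor is attained, so each boy's worst equilibrium partner can be found in $O(n^2)$ time. If the boys propose one at a time, with a given order of entry, it is PSPACE-complete to decide whether a boy gets his first choice in every equilibrium, even when no two boys have the same first choice. In that game it is also PSPACE-complete to decide whether a given matching is an equilibrium outcome, and whether a boy gets a given girl or better in some equilibrium. On the other hand, a suitable order of entry makes every matching that all boys weakly prefer to the Gale-Shapley one an equilibrium outcome.

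## 1. OVERVIEW AND MOTIVATION

*Introduction*

An instance consists of $n$ boys and $n$ girls, each with a strict ranking of the whole other side. It defines the following game:

- An uncoupled boy, when it is his turn, proposes to a girl of his choice.
- A girl keeps the best boy who has proposed to her and releases the others.
- The game ends when everybody is coupled.

If every boy goes down his true list, the result is the Gale-Shapley matching. But a boy can sometimes ruin this result for others at no cost to himself.

**Example 1.1 (a threat that costs nothing)**

| Boy | Preferences | Girl | Preferences |
|---|---|---|---|
| b1 | g1, g2, g3 | g1 | b2, b3, b1 |
| b2 | g2, g1, g3 | g2 | b1, b3, b2 |
| b3 | g3, g1, g2 | g3 | b1, b2, b3 |

Suppose b1 has taken g1 and b2 has taken g2. Boy b3 can end the game by proposing to g3. He can also start the chain

b3→g1 | b1→g2 | b2→g1 | b3→g3.

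He gets his first choice either way, but after the chain both other boys have lost theirs. So he needs no binding promise to make this threat believable. ∎

Such threats can be nested: one boy gives way because of a threat, and his giving way makes a threat against another boy believable. We ask how far this can go, and whether a boy can tell efficiently that he is safe.

*Prior works*

The problem and the proposal algorithm come from [1 - College Admissions and the Stability of Marriage, D. Gale and L. S. Shapley, 1962]. By [2 - Machiavelli and the Gale-Shapley Algorithm, L. E. Dubins and D. A. Freedman, 1981], no boy gains by changing his list while the other lists stay fixed. He can still affect others. This is exploited in [3 - Cheating by Men in the Gale-Shapley Stable Matching Algorithm, C.-C. Huang, 2006] and in [4 - Accomplice Manipulation of the Deferred Acceptance Algorithm, H. Hosseini, F. Umar and R. Vaish, 2021]. The move in Example 1.1 is a no-regret manipulation of the kind studied in [4].

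Our game is that of [5 - Strategic play in stable marriage problem, M. Digulescu, arXiv:1608.07575, 2016]. That paper identifies costless revenge and studies threats under the assumption that promises are binding. It asks whether one can decide what a boy can obtain faster than by walking the whole game graph. Its sequel [6 - Farsighted Collusion in Stable Marriage Problem, M. Digulescu, arXiv:1905.11064, 2019] excludes threats.

Sincere play is shown to be an equilibrium of a similar procedure in [7 - The Iterative Deferred Acceptance Mechanism, I. Bó and R. Hakimov, 2022]. Related games with different commitment rules appear in [8 - Decentralized Matching: The Role of Commitment, E. Diamantoudi, E. Miyagawa and L. Xue, 2015] and [9 - Decentralized Matching at Senior-Level: Stability and Incentives, A. Yazıcı, 2022]. The latter gives a lower bound on equilibrium outcomes when firms move in random order and may fire workers.

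The closest precedent we know for our floor is [10 - Essentially Stable Matchings, P. Troyan, D. Delacrétaz and A. Kloosterman, 2020]. There a matching is acceptable if every claim against it starts a fixed chain of reassignments that removes the claimant. The authors show that one such matching is worst for all students. We allow every equilibrium continuation in place of one fixed chain.

The closest precedent we know for our hardness theorem is [11 - Subgame Perfect Equilibria of Sequential Matching Games, Y. Kawase, Y. Yamaguchi and Y. Yokoi, arXiv:1804.10353, 2018]. It proves PSPACE-completeness when the proposers are mechanical and the receivers accept or reject irrevocably. That game has a unique equilibrium, which is hard to compute. In ours only the proposers are strategic and one equilibrium is trivial, so the difficulty lies in the rest of the equilibrium set.

*Overview of this paper*

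Section 2 fixes the model. Section 3 proves the floor for every schedule and shows that it is attained in the simultaneous game. Section 4 gives two settings of the one-at-a-time game in which the floor is the only restriction on outcomes. Section 5 proves our main result, the PSPACE-completeness theorem, using the floor to control the reduction.

These results answer the counterpart, for credible threats, of the question in [5]. We make no claim about its complexity when promises are binding.

*Motivation*

Applicants and bidders can often watch each other's moves, but they can seldom sign contracts to harm each other. Subgame perfection is then the natural test of a threat. Because of [2], the proposing side is usually regarded as strategically simple. Our results show how much of that simplicity survives when proposals are observed.

## 2. PRELIMINARIES

**Game model 2.1**

A *position* $s$ is a partial matching, and the game starts from the empty one. Uncoupled boys are also called *free*. A girl *would accept* a free boy if she is uncoupled or prefers him to the boy she holds.

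A *schedule* assigns to each unfinished history a nonempty set of free boys. Each of them proposes, simultaneously, to a girl who would accept him in the current position. Each girl keeps the best among her current boy and her proposers. All preferences and all past moves are public. A boy's payoff depends only on his final partner.

Two schedules are of particular interest.

- In the **simultaneous game**, all free boys move at every step. This is Model 4.6 of [5].
- In the **one-at-a-time game**, an *order of entry* is given, and the first free boy in that order moves. A boy *enters* when he first moves. This is Model 2.10 of [5], with strategies allowed to depend on the history. ∎

*Discussion*: A free boy always has a move, since some girl is uncoupled. A girl's partner only improves, and some girl improves at every step. Hence a play has at most $n^2$ steps.

Throughout, *equilibrium* means pure subgame perfect equilibrium. We write $\mathrm{Eq}(H)$ for the set of equilibrium outcomes of the subgame at history $H$, and $\succeq_b$ for the true preference of $b$.

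A matching is *stable* for given lists if no boy and girl rank each other above their partners. A boy *follows* a list if he always proposes to the first girl on it who would accept him. He is *naive* if he follows his true list.

**Facts 2.2**

We use three classical facts; see [1], [2] and [12 - The Stable Marriage Problem: Structure and Algorithms, D. Gusfield and R. W. Irving, 1989].

- **(F1)** If all boys follow fixed lists, the outcome is the boy-optimal stable matching for those lists, in whatever order they move.
- **(F2)** One stable matching, the girl-optimal one, is best for every girl and worst for every boy among all stable matchings. It can be computed in $O(n^2)$ time.
- **(F3)** No boy can improve his partner in the boy-optimal stable matching by changing only his own list. ∎

**Definition 2.3 (the lists of a position)**

Let $P^s$ be the true lists, except that each boy coupled in $s$ has his current girl moved to the top. Let $\sigma_s$ be the girl-optimal stable matching for $P^s$. Let $\sigma$ be the girl-optimal stable matching for the true lists. ∎

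*Discussion*: Following fixed lists from $s$ is the same as following them from the start with the girls of $s$ moved to the top. So (F1) applies from every position.

**Lemma 2.4 (naive play is credible)**

For every schedule, naive play by all boys is an equilibrium.

*Proof*: A coupled boy has no decision until he is released, so consider a boy $b$ who is free at position $s$. Whatever he does against naive opponents, he proposes to distinct girls. He is therefore following some list, while the others follow their lists in $P^s$. By (F1) and (F3), he does no better than with his true list. ∎

**Observation 2.5 (backward induction)**

In the one-at-a-time game, let $b$ move at $H$, and let $\mu$ be a matching. Call a move *answered* if the subgame after it has an equilibrium outcome $\mu'$ with $\mu(b)\succeq_b\mu'(b)$.

Then $\mu\in\mathrm{Eq}(H)$ if and only if $\mu$ is an equilibrium outcome after some move and every other move is answered. This holds because the equilibria of disjoint subgames can be chosen independently.

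By Lemma 2.4, all moves are answered if naive play from $H$ gives $b$ nothing better than $\mu(b)$. ∎

## 3. THE LIMIT OF CREDIBLE THREATS

**Theorem 3.1 (the floor)**

Fix any schedule. Let $H$ be a history with position $s$, and let $\mu\in\mathrm{Eq}(H)$. Then every boy $b$ ranks $\mu(b)$ at least as high as $\sigma_s(b)$ in $P^s$.

In particular, every equilibrium of the whole game gives each boy his worst stable partner or better.

*Proof*: Suppose a boy $c$ has $g$ first on his list, and $g$ prefers $c$ to $b$. In every stable matching $g$ then has $c$ or better, so the pair $(b,g)$ is neither matched nor blocking. Call $g$ a *dead entry* of $b$'s list. Moving a dead entry does not change the set of stable matchings.

We use backward induction. At a finished history, $\mu=s$ and the claim is trivial.

Otherwise fix an equilibrium with outcome $\mu$. Let $M$ be the set of movers, let $g_b$ be the proposal of $b\in M$, and let $s'$ be the next position. Put $\tau=\sigma_{s'}$.

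Obtain lists $R$ from $P^s$ by moving $g_b$ to the top for every $b\in M$. The lists $R$ and $P^{s'}$ differ only in dead entries, so $\tau$ is girl-optimal for $R$. For $b\in M$, obtain $R_b$ from $R$ by restoring $b$'s true list. Let $\tau_b$ be the girl-optimal stable matching for $R_b$.

*Step 1: $\mu(b)\succeq_b\tau_b(b)$ for every $b\in M$.*

Let $b$ alone replace $g_b$ by his naive proposal $g^*$, leading to position $s''$. The girls he prefers to $g^*$ are dead entries in $R_b$. Hence $R_b$ and $P^{s''}$ have the same stable matchings, and $\sigma_{s''}=\tau_b$.

By induction, $b$ then ends with a girl at least as high as $\tau_b(b)$ in $P^{s''}$. He prefers neither of these two girls to $g^*$, and on such girls his list in $P^{s''}$ agrees with his true list. The deviation is not profitable, which proves the step.

*Step 2: $\tau=\tau_b$ for every $b\in M$.*

By girl-optimality, it suffices to show that $\tau$ is stable for $R_b$ and $\tau_b$ is stable for $R$. In either case only $b$ could be in a blocking pair.

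- Suppose $\tau(b)\ne g_b$. Restoring $b$'s list puts no new girl above $\tau(b)$, so $\tau$ is stable for $R_b$. Thus all girls weakly prefer $\tau_b$ to $\tau$. By stability for $R$, girl $g_b$ prefers her $\tau$-partner to $b$. So she also prefers her $\tau_b$-partner to $b$, and $\tau_b$ is stable for $R$.
- Suppose $\tau(b)=g_b$. Then $g_b$ is not a dead entry of his list in $R$, so she holds $b$ in $s'$. By induction $\mu(b)=g_b$, and Step 1 gives $g_b\succeq_b\tau_b(b)$. Moving $g_b$ to the top therefore puts no new girl above $\tau_b(b)$, so $\tau_b$ is stable for $R$. Thus all girls weakly prefer $\tau$ to $\tau_b$. Any girl whom $b$ truly prefers to $g_b$ prefers her $\tau_b$-partner, and hence her $\tau$-partner, to $b$. So $\tau$ is stable for $R_b$.

*Step 3: conclusion.*

A boy outside $M$ has the same list in $P^s$ as in $R$. A boy $b\in M$ has the same list in $P^s$ as in $R_b$. By Step 2, $\tau$ is therefore stable for $P^s$. By (F2), every boy ranks $\tau(b)$ at least as high as $\sigma_s(b)$ in $P^s$.

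Every boy also ranks $\mu(b)$ at least as high as $\tau(b)$ in $P^s$. For $b\in M$ this follows from Steps 1 and 2. For $b\notin M$ it follows by induction. Indeed, his lists in $P^s$ and $P^{s'}$ differ at most in the place of a girl who has just released him, and she is neither $\mu(b)$ nor $\tau(b)$. ∎

Call a proposal of $b$ to $g$ *clean* if $g$ does not prefer $b$ to $\sigma(g)$. Call a history *clean* if all its proposals are clean.

**Corollary 3.2 (clean histories)**

Let $H$ be a clean history.

(a) In every equilibrium continuation from $H$, all proposals are clean, and a boy $b$ held by $\sigma(b)$ stays with her. Every other boy either keeps the girl he has at $H$ or ends with $\sigma(b)$ or better.

(b) In the one-at-a-time game, suppose $b$ makes an unclean proposal to $g$ at $H$. In every equilibrium continuation he ends with $g$, whom he likes less than $\sigma(b)$.

*Proof*: Let $s$ be the position at $H$. We first show that $\sigma_s=\sigma$. By cleanness, $\sigma$ is stable for $P^s$, so all girls weakly prefer $\sigma_s$ to $\sigma$.

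Conversely, $\sigma_s$ is stable for the true lists. If $b$ does not keep his girl from $s$ in $\sigma_s$, then any girl he truly prefers to $\sigma_s(b)$ is also above $\sigma_s(b)$ in $P^s$, so he does not block. If he does keep her, then cleanness forces her to be $\sigma(b)$. Every girl he prefers then has someone better than him in $\sigma$, and hence in $\sigma_s$. Thus $\sigma_s=\sigma$.

(a) The statements about final partners now follow from Theorem 3.1. Since $\sigma$ is stable for $P^s$, the theorem also implies that no girl $g$ ends with someone better than $\sigma(g)$. Partners only improve, so all proposals are clean.

(b) Move $g$ to the top of $b$'s list in $P^s$. Up to a dead entry, these are the lists of the new position. Suppose one of their stable matchings does not pair $b$ with $g$. It is then stable for $P^s$ and gives $g$ someone better than $b$, contradicting $\sigma_s=\sigma$.

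So the girl-optimal one pairs $b$ with $g$, and by Theorem 3.1 he stays there. Stability of $\sigma$ gives $\sigma(b)\succ_b g$. ∎

**Theorem 3.3 (the simultaneous game)**

In the simultaneous game, the worst equilibrium partner of each boy $b$ is exactly $\sigma(b)$. All these partners can be computed in $O(n^2)$ time.

*Proof*: By Theorem 3.1 and (F2), it suffices to support $\sigma$. We use the standard construction. Every boy $b$ proposes to $\sigma(b)$ in the first step and is naive afterwards. Lemma 2.4 covers all later subgames.

A boy $b$ who deviates in the first step faces fixed lists. With his true list he would lose every better girl to her $\sigma$-partner, and end with $\sigma(b)$. By (F3), no deviation does better. ∎

**Example 3.4 (credibility is needed)**

Take three boys, moving one at a time in the order b1, b2, b3. Boy b1 ranks g1, g2, g3. Boy b3 ranks g1 first. Boy b2 and girl g3 rank each other first. Girl g1 ranks b2, b1, b3. The only stable matching is b1-g1, b2-g3, b3-g2.

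Let b1 propose to g2. Let b2 propose to g3 if b1 did so, and to g1 otherwise. Let all other moves be naive. Boys b2 and b3 get their first choices, and no deviation gives g1 to b1. This is a Nash equilibrium in which b1 falls below his only stable partner. ∎

## 4. WHAT CAN BE ENFORCED ABOVE THE FLOOR

From now on the game is one-at-a-time. Say that $\mu$ *dominates* $\nu$ if $\mu(b)\succeq_b\nu(b)$ for all boys $b$.

**Theorem 4.1 (choosing the order of entry)**

Every instance has an order of entry under which every matching that dominates the Gale-Shapley matching is an equilibrium outcome. If the stable matching is unique, these are all the equilibrium outcomes.

*Proof*: Let $\nu$ be the Gale-Shapley matching. Say that $c$ *covets* $g$ if $g\succ_c\nu(c)$. If someone covets $\nu(b)$, let $f(b)$ be her favorite among the boys who covet her.

The map $f$ has no cycle. Otherwise, giving $\nu(b)$ to $f(b)$ around the cycle would improve these boys and preserve stability, since each girl involved gets the best boy who covets her. This is the improvement-cycle argument of [13 - What's the Matter with Tie-Breaking? Improving Efficiency in School Choice, A. Erdil and H. Ergin, 2008].

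Choose an order of entry in which $b$ precedes $f(b)$ whenever $f(b)$ is defined. Let $\mu$ dominate $\nu$, and consider the play in which each boy $b$ proposes directly to $\mu(b)$.

Let $s$ be the position at $b$'s turn, and let $\nu'$ be the outcome of naive play from $s$. By Observation 2.5, it suffices to show that $\nu'(b)=\nu(b)$.

Since $\mu$ dominates $\nu$, each boy covets every girl above his $\nu$-partner in $P^s$. So $\nu$ is stable for $P^s$, while $\nu'$ is boy-optimal for $P^s$. Hence every boy in $I=\{c:\nu'(c)\ne\nu(c)\}$ covets his $\nu'$-partner.

Suppose $b\in I$, and let $c$ be the last member of $I$ in the order. In $\nu'$, girl $\nu(c)$ has a member of $I$, who covets her. Thus $f(c)$ exists. He comes after $c$, so he is free in $s$ and is not in $I$. He and $\nu(c)$ therefore block $\nu'$, a contradiction.

The last sentence of the theorem follows from Theorem 3.1. ∎

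*Discussion*: Both the top-trading-cycles matching of [3] and the coalition-stable matching of [5] dominate Gale-Shapley. Under this order, credibility alone does not decide between them.

**Theorem 4.2 (one extra boy)**

To any instance, add a boy $h$ and a girl $g^*$ as follows:

- Boy $h$ ranks $g^*$ first, and every old boy ranks her last.
- Girl $g^*$ ranks $h$ last.
- Every old girl $g$ ranks $h$ immediately below $\sigma(g)$.

The stable matchings are then the old ones together with the pair $(h,g^*)$. If $h$ enters last, the equilibrium outcomes are exactly the old matchings that dominate $\sigma$, together with that pair.

*Proof*: Adding $(h,g^*)$ to an old stable matching preserves stability. The new girl-optimal matching thus gives every old girl someone better than $h$. It is therefore $\sigma^+=\sigma\cup\{(h,g^*)\}$. Since $h$'s worst stable partner is his first choice, he has her in every stable matching. This proves the first claim. Theorem 3.1 shows that every equilibrium outcome has the stated form.

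Next, $\sigma^+\in\mathrm{Eq}(H)$ for every clean history $H$ at which $g^*$ is uncoupled. We use backward induction.

- Suppose an old boy $b$ moves. He has a clean move, namely $\sigma(b)$. All his clean moves lead to histories of the same kind. His unclean moves are answered by Corollary 3.2(b).
- Suppose $h$ moves. All his moves are answered, because $\sigma^+$ gives him his first choice. If an old girl would accept him, he proposes to her and induction applies. Otherwise every old girl holds her $\sigma$-partner, and he completes $\sigma^+$ by proposing to $g^*$.

Finally, let $\mu$ dominate $\sigma$. Let each old boy $b$ propose directly to $\mu(b)$, and then let $h$ propose to $g^*$. These proposals are clean, by stability of $\sigma$. An old boy's clean deviations are answered by $\sigma^+$, and his unclean ones by Corollary 3.2(b). ∎

## 5. MAIN RESULT: THE COMPLEXITY OF CREDIBLE THREATS

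**Theorem 5.1**

Given an instance and an order of entry for the one-at-a-time game, each of the following problems is PSPACE-complete.

1. Does boy $b$ get girl $g$ or better in every equilibrium?
2. Is a given matching an equilibrium outcome?
3. Does boy $b$ get girl $g$ or better in some equilibrium?

Problems 1 and 2 remain PSPACE-complete when the boys have pairwise distinct first choices. In Problem 1, $g$ can also be taken to be $b$'s first choice.

Observation 2.5 gives a recursive test for $\mu\in\mathrm{Eq}(H)$. Its depth is at most $n^2$, and each level can enumerate moves and matchings in polynomial space. So all three problems are in PSPACE. The rest of this section proves hardness.

We reduce from deciding the truth of

$$\Phi=\exists x_1\forall y_1\cdots\exists x_m\forall y_m\;D,$$

where $D$ is a nonempty disjunction of *terms*, each a conjunction of literals. This problem is PSPACE-complete [14 - Word Problems Requiring Exponential Time, L. J. Stockmeyer and A. R. Meyer, 1973]. Let $\Phi_i$ be the formula left after removing the first $2i$ quantifiers, so that $\Phi_0=\Phi$ and $\Phi_m=D$.

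The idea is as follows. Dislodging certain boys will require a long chain of helpers, each occupying the next one's worst stable partner. The chain records a truth assignment. It can pass certain points only if other boys have already given way, and those boys give way only if they could be dislodged themselves.

**Construction 5.2**

*Gates.* There is one *gate* for each term, and it *requires* the literals of that term. There are also gates $Y_0,\dots,Y_m$. Gate $Y_i$ requires $\neg y_j$ for all $j>i$, and also $y_i$ if $i\ge1$.

*Layers.* There are $N=3m+2$ layers.

- Layers $1,\dots,2m$ belong to the variables $x_1,y_1,\dots,x_m,y_m$, in this order.
- Layer $2m+1$ contains all the term gates.
- Layers $2m+2,\dots,N$ contain $Y_m,\dots,Y_0$, in this order.

*Boys.* There are boys $e_0,\dots,e_N$. Each variable $v$ has two *literal boys*, named $v$ and $\neg v$. Each gate $A$ has six boys $A^0,\dots,A^5$. We call $A^5$ the *keeper* of $A$.

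*Girls.* For every boy $b$ there is a girl $[b]$. She is his *home*, and he is her *owner*. She has a list of *guests*, given best first in the table below. In each row, $l$ is the layer of the variable, literal or gate concerned. Within each group of keepers, higher layers come first. Other unspecified orders are arbitrary.

| Girl | Guests |
|---|---|
| $[e_0]$ | none |
| $[e_l]$, for the layer of variable $v$ | $v$; $\neg v$; all keepers |
| $[e_l]$, for a gate layer | the boys $A^2$ of that layer; all keepers |
| $[\lambda]$, for a literal $\lambda$ | keepers of gates requiring the negation of $\lambda$; $e_{l-1}$; other keepers |
| $[A^0]$ | keepers of layers above $l$; $e_{l-1}$; other keepers |
| $[A^1]$ | $A^0$; $A^5$; other keepers |
| $[A^2]$ | $A^1$; $e_{l-1}$; all keepers except $A^5$ |
| $[A^3]$ | $A^2$; all keepers |
| $[A^4]$ | $A^3$; $A^5$; other keepers |
| $[A^5]$ | $A^4$; all keepers except $A^5$ |

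In addition, append $e_0$ as the last guest of every girl other than $[e_0]$ whose guest he is not already.

A girl's full ranking starts with the boys who are neither her owner nor her guests. Next comes her owner, and then her guests in the listed order.

*Boys' rankings.* Each boy ranks his *prizes* first, then his home, then $[e_0]$ (if she is not his home), then all other girls. The prizes are these:

- For $1\le k\le4$, boy $A^k$ has the single prize $[A^{k+1}]$.
- The prizes of $A^5$ are all girls except $[e_0]$, $[A^2]$ and $[A^5]$. He ranks $[A^1]$ first and $[A^4]$ second.
- No other boy has a prize.

Every boy is a guest of each of his prizes. The boys' first choices are pairwise distinct.

*Order of entry.* The *early* boys enter first, as follows:

1. $Y_0^1,\ Y_0^3$.
2. For $i=1,\dots,m$ in turn: $x_i,\ Y_i^1,\ Y_i^3,\ y_i$.
3. For each term gate $T$ in turn: $T^1,\ T^3$.

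The remaining boys follow in any order in which $A^2$ precedes $A^4$, and $A^4$ precedes $A^5$, for each gate $A$. The construction takes polynomial time. ∎

**Lemma 5.3 (the floor is home)**

In this instance, $\sigma(b)=[b]$ for every boy $b$.

*Proof*: Sending everyone home is stable, since each girl prefers her owner to her guests. So no girl has a guest in $\sigma$, which forces $\sigma(e_0)=[e_0]$. Any other boy away from home in $\sigma$ would have a girl he ranks below $[e_0]$. He would block with $[e_0]$, who ranks $e_0$ last. ∎

*Discussion*: A proposal is therefore clean exactly when the proposer is the girl's owner or guest. We use the following consequences throughout.

- In an equilibrium continuation from a clean history, a boy who is free or held by a prize ends with a prize or at home. A boy at home stays there.
- When we support an outcome that gives everyone a prize or his home, unclean moves are answered by Corollary 3.2(b).
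- In clean play, for $1\le k\le4$, only $A^{k+1}$ can keep $A^k$ out of his prize or displace him from her.

Each early boy has exactly two clean first moves: going home, or proposing to the one girl whose guest he is. All these girls are distinct, so early boys do not displace each other.

Call variable $v$ *true* if boy $v$ first proposes to the girl $[e_l]$ of his layer, and *false* if he first goes home.

Say that $A^5$ is *locked out* at a clean history if he is free, none of his prizes would accept him, and $A^1,\dots,A^4$ are held by their prizes.

**Lemma 5.4 (what a lockout requires)**

Suppose $A^5$ is locked out. Then every literal required by $A$ is true. Moreover, each gate layer below that of $A$ contains a gate $C$ such that $C^1$ went home with his first proposal.

*Proof*: Every prize of $A^5$ holds a boy she prefers to him. Girls $[A^2]$ and $[A^5]$ hold $A^1$ and $A^4$. So $[e_0]$ is the only uncoupled girl, and $A^5$ is the only free boy.

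Start at $e_0$, and repeatedly pass from a boy to the owner of the girl holding him. This path never repeats a boy, because $[e_0]$ is uncoupled and each girl holds at most one boy. In particular, nobody on it is at home. Every boy on it other than $A^1,A^4,A^5$ is held by a girl who prefers him to $A^5$.

Let $k$ be the layer of $A$. We show by induction on $l<k$ that the path begins

$$e_0,\ w_1,\ e_1,\ \dots,\ w_l,\ e_l.$$

Here $w_l$ is the true literal if $l$ is a variable layer. Otherwise it is $C^2$ for a gate $C$ as in the statement. The places where $e_0$ was appended as last guest can be ignored, since there he does not outrank $A^5$.

*Layer $l$ belongs to a variable $v$.* Then $e_{l-1}$ is held by $[\lambda]$ for some $\lambda\in\{v,\neg v\}$. He outranks $A^5$ there, so $A$ does not require the negation of $\lambda$. Boy $\lambda$ is not at home, so he is held by $[e_l]$.

If $v$ is false, boy $v$ is at home, so $\lambda=\neg v$. If $v$ is true, then $[e_l]$ has held $v$ and cannot now hold $\neg v$, so $\lambda=v$. Thus $\lambda$ is true, and $A$ does not require the false literal of this layer.

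*Layer $l$ is a gate layer.* For a gate $C$ of this layer, $[C^0]$ prefers $A^5$ to $e_{l-1}$. So $e_{l-1}$ is held by $[C^2]$ for some such $C$. She prefers $C^1$, who therefore never proposed to her and went home instead.

The next boy on the path, $C^2$, is held by $[e_l]$ or by $[C^3]$. Suppose it is $[C^3]$. Then the path continues with $C^3,C^4,C^5$, and the girl holding $C^5$ prefers him to $A^5$.

Since $A$ lies in a higher layer than $C$, the table shows that this girl is $[C^1]$, $[C^4]$, or the home of a literal boy. The first two hold $C^1$ and $C^3$. So the path continues with a literal boy of some layer $j\le2m$, and then with $e_j$. But $e_j$ has already appeared, a contradiction. Hence $C^2$ is held by $[e_l]$.

All variable layers lie below $k$, so both claims follow. ∎

The lockout behind a threat need not occur in actual play, because boys may give way earlier. The next lemma finds it off the path of play.

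**Lemma 5.5 (unfolding a threat)**

Fix an equilibrium and a clean history $H$ at which $A^1$ is about to enter. Suppose the continuation from $H$ leaves $A^1$ at home. Then $H$ has a clean extension at which $A^5$ is locked out, and along which all boys outside $A$ make their equilibrium moves.

*Proof*: We use one principle repeatedly.

(∗) If a mover ends at home in the equilibrium continuation, he also ends at home in the continuation after proposing to a prize who would accept him.

Indeed, he would otherwise end with a prize, and the deviation would be profitable. We build the extension in five stages. "Ends at home" always refers to the equilibrium continuation of the history built so far.

1. Let $A^1$ propose to his prize. By (∗) he ends at home. Only $A^2$ can displace him, so $A^2$ ends at home.
2. Let $A^3$, who enters next, propose to his prize. If this is his equilibrium move, the outcome is unchanged. Otherwise his equilibrium move was to go home, and by (∗) he still ends there. Then $A^2$ cannot end with his only prize $[A^3]$. In both cases $A^2$ ends at home.
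3. Follow the equilibrium until $A^2$ enters. Boy $A^4$ has not entered, so $A^3$ is still held by $[A^4]$. Let $A^2$ propose to his prize. By (∗) he ends at home. Hence so does $A^3$, and hence so does $A^4$.
4. Follow the equilibrium until $A^4$ enters. Boy $A^5$ has not entered. Let $A^4$ propose to his prize. By (∗) he ends at home, and hence so does $A^5$.
5. Follow the equilibrium until $A^5$ is about to go home. If a prize would accept him, let him propose to her instead. By (∗) he still ends at home, so this stage can be repeated.

The game is finite, so stage 5 stops with $A^5$ free and no prize willing to accept him. He has not gone home, so none of $A^4,A^3,A^2,A^1$ has been displaced. ∎

For each gate $A$, define a statement $S(A)$ whose truth is determined by the time $A^1$ enters.

- For a term gate, $S(A)$ says that the term is true.
- For $i\ge1$, $S(Y_i)$ says that $\Phi_i$ is true for the chosen values of $x_1,y_1,\dots,x_i$, with $y_i$ set to true.
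- $S(Y_0)$ says that $\Phi$ is true.

**Lemma 5.6 (a credible threat implies the statement)**

Under the hypotheses of Lemma 5.5, $S(A)$ holds.

*Proof*: We use induction on the layer of $A$. Take the extension given by Lemma 5.5, with its truth assignment, and apply Lemma 5.4. For a term gate, this gives $S(A)$ at once.

Let $A=Y_i$. Then $y_j$ is false for all $j>i$, and $y_i$ is true if $i\ge1$. Also, $C^1$ went home on entry for some term gate $C$, and for every $C=Y_j$ with $j>i$. These moves come after $H$ and are made by boys outside $A$. They are therefore equilibrium moves at clean histories, and by induction $S(C)$ holds for each of these gates.

The term gate shows that $\Phi_m$ is true under the assignment. Suppose $\Phi_j$ is true under it, where $j>i$. This covers the case where $y_j$ is false, and $S(Y_j)$ covers the case where $y_j$ is true. So $\Phi_{j-1}$ is true, with the chosen $x_j$ as witness. Descending to $\Phi_i$ gives $S(Y_i)$. ∎

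We turn to the converse. Call a gate $C$ *shut* if $C^1$ and $C^3$ both took their prizes on entry. Call it *open* if both went home. Call a clean history *regular* if only early boys have moved, and every gate whose two early boys have entered is shut or open.

**Lemma 5.7 (carrying out a threat)**

Let $H$ be a regular history at which all early boys have entered. Suppose that gate $A$ is shut, its required literals are true, and each lower gate layer contains an open gate. Then $\mathrm{Eq}(H)$ contains the following matching $\nu$:

- In each shut gate $C\ne A$, boys $C^1,\dots,C^5$ have their first choices.
- In each open gate $C$, boy $C^4$ has $[C^5]$ and boy $C^5$ has $[C^4]$.
- All other boys, including those of $A$, are at home.

*Proof*: Let $k$ be the layer of $A$. For $l<k$, let $w_l$ be the true literal of layer $l$, or $C^2$ for a chosen open gate $C$ of that layer. Consider the chain

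$$e_0,\ w_1,\ e_1,\ \dots,\ w_{k-1},\ e_{k-1},\ A^0,\ A^1.$$

Call a profile of lists *admissible* if it has the following form:

- Each boy of the chain before $A^1$ lists his successor's home, then his own.
- Boy $A^2$ lists $[A^3]$ and $[e_k]$ in either order, then his home.
- Boy $A^5$ lists his prizes in any order, then his home.
- Everyone else uses his true list.

Play following these lists is clean, and nobody goes beyond his home.

*Every admissible profile leads from $H$ to $\nu$.* By (F1), we may compute the outcome in any order. First let all free boys except $A^2$ and $A^5$ move. They go to distinct uncoupled girls. Each boy of the chain before $A^1$ is now at his successor's home. Boys $A^1,A^3,A^4$ have their prizes. Every boy outside the chain and outside $A$ has his $\nu$-partner.

Next $A^2$ takes $[A^3]$, since $e_k$ is at home.

By the table, every prize of $A^5$ now holds a boy she prefers to him. For the home of a literal $w_l$, this uses the fact that $A$ requires no false literal. So $A^5$ goes home. This sends home $A^4,A^3,A^2,A^1$ in turn, and then the rest of the chain in reverse order. The result is $\nu$.

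*This play is supported by an equilibrium.* We show by backward induction that $\nu\in\mathrm{Eq}(H')$ for every extension $H'$ of $H$ consistent with some admissible profile. The mover follows that profile, and we must answer his other moves.

A mover outside $A$ gets his first choice in $\nu$, unless he is $C^2$ or $C^5$ for an open gate $C$. In those cases, the only girl he prefers to his $\nu$-partner already holds her owner and will never accept him. So all his moves are answered.

A mover in $A$ is at home in $\nu$, so going home and unclean moves are answered. Boy $A^0$ has his first choice. The only remaining deviations are clean proposals by $A^2$ or $A^5$ to a girl other than his home. Reorder the deviator's list so that it starts with the proposals he has actually made. The profile remains admissible and is consistent with the new history. By induction, the deviation is answered by $\nu$ itself. ∎

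**Lemma 5.8 (the statement implies a credible threat)**

Let $H$ be a regular history at which $A^1$ has just taken his prize. If $S(A)$ holds, some outcome in $\mathrm{Eq}(H)$ leaves $A^1$ at home.

*Proof*: We use induction on the layer of $A$. Let $A^3$ take his prize, so that $A$ is shut. Prescribe the remaining early moves as follows.

- If $A$ is a term gate, shut all remaining gates.
- If $A=Y_i$, set $y_i$ true when $i\ge1$. For each $j>i$ in turn, choose $x_j$ so that $\Phi_j$ holds for both values of $y_j$, open $Y_j$, and set $y_j$ false. These choices are possible by $S(A)$, and they make $D$ true. Open the gate of one true term and shut the other term gates.

In both cases Lemma 5.7 applies to $A$, and we finish with its outcome $\nu$. It remains to answer the other clean move of each early boy who moved after $H$.

Literal boys, and the early boys of newly shut gates other than $A$, get their first choices in $\nu$. The other move of $A^3$ is to go home, which is what $\nu$ gives him.

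Let $C$ be a gate we opened. The other move of $C^1$ is to take his prize. This gives a regular history at which $S(C)$ holds. Since $C$ lies in a lower layer than $A$, the move is answered by induction.

The other move of $C^3$ is to take $[C^4]$ after $C^1$ has gone home. We answer it by naive play. To compute the result, let everyone except $C^5$ settle first:

- All boys without prizes go home.
- In each other gate that is shut or has not yet entered, the boys take their first choices.
- The open gates settle as in Lemma 5.7.
- Boys $C^2$ and $C^4$ take their prizes.

The only uncoupled girl is now $[C^2]$, who is not a prize of $C^5$. By the table, none of his prizes would accept him. So $C^5$, $C^4$ and $C^3$ go home in turn, and the move is answered. ∎

**Proof of Theorem 5.1**

*Problem 1.* If some equilibrium leaves $Y_0^1$ at home, then $\Phi$ is true by Lemma 5.6. Conversely, suppose $\Phi$ is true. Let $Y_0^1$ take his prize, and continue as in Lemma 5.8. He ends at home, and no other first move does better, so this is an equilibrium play.

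Hence $Y_0^1$ gets his first choice in every equilibrium exactly when $\Phi$ is false. Hardness follows because PSPACE is closed under complement.

*Problem 2.* We may assume that $\neg y_1$ is a term of $D$. To arrange this, put a fresh pair of quantifiers $\exists x\,\forall y$ in front and add the term $\neg y$. This preserves the truth value.

The play of Lemma 5.8 for $Y_0$ sets $y_1$ false, so it may open this term's gate. Its outcome is then the matching $\nu$ of Lemma 5.7 with $A=Y_0$, where the open gates are this term's gate and $Y_1,\dots,Y_m$. This matching does not depend on the values of the variables and can be written down directly.

If $\Phi$ is true, $\nu$ is an equilibrium outcome. If $\nu$ is an equilibrium outcome, then $Y_0^1$ ends at home, so $\Phi$ is true.

*Problem 3.* Modify the last layer. Give $e_N$ the prize $[Y_0^2]$, and insert him among her guests immediately after $Y_0^1$. Make $[e_N]$ a second prize of $Y_0^2$, who is already her first guest. In the lemmas, "the prize" of $Y_0^2$ still means $[Y_0^3]$.

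Lemmas 5.3 to 5.8 remain valid in all the cases we use, for the following reasons.

- Every boy is still a guest of his prizes, so Lemma 5.3 holds.
- The proof of Lemma 5.4 never examines a move of $e_N$ or $Y_0^2$, and the keepers' relative ranks are unchanged.
- Once $Y_0^1$ has taken his prize, she will never accept $e_N$. So $e_N$ ends at home, and $Y_0^2$ cannot end with $[e_N]$. This restores stage 2 of Lemma 5.5 for $A=Y_0$, and with it Lemma 5.6.
- We use Lemmas 5.7 and 5.8 only after $Y_0^1$ has taken his prize. Then $e_N$ goes home under his true list and can do no better. Both orders of the two prizes of $Y_0^2$ were already admissible when $A=Y_0$. For other $A$, he gets his first choice.

If $e_N$ gets his prize in some equilibrium, then $Y_0^1$ ends at home, so $\Phi$ is true.

Conversely, suppose $\Phi$ is true. Let $Y_0^1$ go home, and continue naively. His other clean move is answered by Lemma 5.8, so this is an equilibrium play. In it, only the owner $Y_0^2$ can deny $e_N$ his prize. Likewise, only the owner $e_N$ can deny $Y_0^2$ his second prize. So neither can be the first of the two to go home, and $e_N$ ends with his prize. ∎

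*Discussion*: In the instances for Problems 1 and 2, no two boys compete for a first choice, and naive play ends after $n$ proposals with no rejection. All the hardness comes from threats.

## 6. CONCLUSION AND FURTHER RESEARCH

For pure subgame perfect equilibria of Game model 2.1, we showed the following:

- Under every schedule, no boy falls below his worst stable partner.
- In the simultaneous game, this bound is attained for all boys at once.
- In the one-at-a-time game, the bound describes all outcomes exactly in two settings: a unique stable matching with a suitable order of entry, and any instance with one suitably ranked extra pair whose boy enters last.
- For a given order of entry, it is PSPACE-complete to decide what a boy is sure to get, what he can get, and whether a matching can occur.

Three questions remain open:

- How hard is it to recognize the equilibrium outcomes of the simultaneous game?
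- How hard is it to decide whether a matching is an equilibrium outcome under *some* order of entry?
- In a random instance of the one-at-a-time game, how many boys can be pushed below their Gale-Shapley partners?
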